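# How Many Queries are Needed to Learn One Bit in Few Rounds?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simon showed that halving a version space takes $\Theta(d)$ equivalence queries, where $d$ is the strong halving dimension. These queries are asked one after the other. We determine the cost of the same bit of information when the queries must be asked in $r$ parallel rounds. On a domain of size $2^n$, the worst-case number of queries per round is $2^{\Theta(\sqrt{dn/r})}$ whenever $2r\le d\le n$. For $r=o(d)$ and $d=o(n)$, it is
$$2^{(1+o(1))\sqrt{8dn/r}}.$$
We also show that the sequential algorithm uses exactly the right number of rounds: for fixed $d$, saving a single round can raise the number of queries from a constant to $2^{n^{1/2-o(1)}}$, even in proper learning. As an application, we obtain tight bounds on the number of rounds needed for exact learning. Only queries and rounds are counted, not computation time.

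## 1 Introduction

In the exact learning model of Angluin [2], a learner asks queries in order to identify an unknown member of a class $\mathcal C$ of Boolean functions on a finite domain $X$. The concepts that agree with the answers given so far form the version space. Simon [11] isolated the elementary step of this process: to halve the version space, and thereby to learn one bit. For equivalence queries with hypotheses from a class $\mathcal H$, he proved that the hardest version space requires between $d$ and $\lceil d\ln 4\rceil$ queries, where $d$ is the strong halving dimension. He gave an exact characterization for the case that membership queries are also allowed.

The two algorithms behind these results differ in a way that the query count does not show. When membership queries are allowed, the optimal algorithm fixes all its queries in advance. With equivalence queries alone, each hypothesis is computed from the preceding counterexamples. We ask what it costs to give up this adaptivity, completely or in part.

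Let $|X|\le 2^n$. There are two easy answers. Unfolding the sequential algorithm over all possible counterexamples gives one round of $2^{O(dn)}$ queries. Alternatively, a union bound shows that $2^{n+1}$ randomly chosen concepts will do. Neither is better than the size of the domain. The correct answer is as follows.

- Every version space can be halved in $r$ rounds of $2^{\sqrt{8dn/r}+O(d/r+\log(dn))}$ queries.
- The exponent has the right order whenever $2r\le d\le n$. For $r=o(d)$ and $d=o(n)$, the constant $\sqrt 8$ is also right. In particular, if $h$ sequential queries suffice to halve every version space, where $3\le h\le n$, then the worst-case number of simultaneous queries is $2^{\Theta(\sqrt{hn})}$.
- The difficulty is already present in proper learning ($\mathcal H=\mathcal C$), for the class of graphs of $2d$-valued functions. For fixed $d$, a learner that has one round less than the sequential algorithm needs $2^{\Omega(\sqrt{n/\log n})}$ queries. For $16r\le d\le n$, classes of this kind attain the exponent $\sqrt{dn/r}$ up to logarithmic factors.
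- With $m$ queries per round, the bound $O(d\log|\mathcal C|)$ on the number of rounds for exact learning improves by a factor of order $(\log m)^2/n$. This is optimal in a wide range.

Parallel query learning has been studied for specific classes, such as formulas [4] and finite automata [3], and under cryptographic assumptions [5]. The earlier work closest to ours concerns weak $\varepsilon$-nets [1]. For $\mathcal H=\mathcal C$, a successful round of equivalence queries is a weak net for the family of version spaces. Moran and Yehudayoff [10] construct such nets of size $(120k^2/\varepsilon)^{4kv\ln(1/\varepsilon)}$, where $k$ is the Helly number and $v$ the VC dimension of the generating half-spaces. In our setting, $k$ can be $2d$ and $v$ can be of order $n$, so this does not improve on the easy answers in the worst case. Their lower bound is linear in the Radon number. For convex sets in $\mathbb R^D$, Matoušek [8] proved that weak $\frac1{50}$-nets can require $e^{\Omega(\sqrt D)}$ points.

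Our algorithm combines Simon's voting rule with a density increment, as in [10], and a sampling step in the spirit of dependent random choice [6]. Our adversaries borrow from high-dimensional arguments such as [8] the idea of refuting most hypotheses by one random cut.

Section 2 describes the model. Section 3 contains the algorithm, and Section 4 the matching lower bound. Section 5 treats proper learning. Section 6 applies the results to exact learning.

## 2 Basic Definitions and Notations

Throughout, $\mathcal C\subseteq\mathcal H\subseteq\{0,1\}^X$, and $d,r\ge1$ and $n\ge 2$ are integers. We write $\log$ for the binary logarithm. Asymptotic statements refer to $n\to\infty$, and implied constants are absolute unless stated otherwise.

A *sample* $S$ is a set of *sample-points* $(x,y)\in X\times\{0,1\}$ with distinct instances $x$. The point $(x,y)$ *contradicts* a function $F$ if $F(x)\ne y$. A function contradicted by no point of $S$ is a *consistent explanation* of $S$. For $\mathcal V\subseteq \mathcal C$, the set of consistent explanations of $S$ in $\mathcal V$ is denoted by $\mathcal V[S]$.

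**Definition 2.1 ([11])** *The* strong halving dimension $\mathrm{SHdim}_*(\mathcal C,\mathcal H)$ *is the least $d$ for which the following holds. For every nonempty $\mathcal V\subseteq\mathcal C$ and every sample $S$ without a consistent explanation in $\mathcal H$, some $S'\subseteq S$ with $|S'|\le d$ satisfies $|\mathcal V[S']|\le|\mathcal V|/2$.*

We call $(\mathcal C,\mathcal H)$ a *$(d,n)$-pair* if $\mathrm{SHdim}_*(\mathcal C,\mathcal H)\le d$ and $|X|\le 2^n$.

**The Parallel Halving Game** The game starts from a version space $\mathcal V_0\subseteq\mathcal C$ with $|\mathcal V_0|\ge2$. In each round, the learner submits a set $Q\subseteq\mathcal H$. Having seen $Q$, the adversary answers each $H\in Q$ either by "YES" or by a counterexample $x$. The first answer eliminates all concepts other than $H$. The second eliminates all concepts $C$ with $C(x)=H(x)$. The adversary must leave at least one concept. The learner wins when at most $|\mathcal V_0|/2$ concepts remain.

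**Parallel Halving Complexity** Let $\mathrm{PHC}_r(\mathcal C,\mathcal H)$ be the least $m$ such that the learner can win from every $\mathcal V_0$ in $r$ rounds of at most $m$ queries each. The quantity we want to determine is
$$M(d,n,r):=\max\{\mathrm{PHC}_r(\mathcal C,\mathcal H):(\mathcal C,\mathcal H)\text{ is a }(d,n)\text{-pair}\}.$$

The following voting rule is taken from the proof of Theorem 4.4 in [11].

**Lemma 2.2** *Let $\mathrm{SHdim}_*(\mathcal C,\mathcal H)\le d$. For every nonempty $\mathcal W\subseteq\mathcal C$, there is a hypothesis $H_{\mathcal W}\in\mathcal H$ that agrees with every sample-point contradicting fewer than $|\mathcal W|/(2d)$ concepts of $\mathcal W$.*

**Proof** Since $1/(2d)\le1/2$, these points form a sample. Any $d$ or fewer of them together contradict less than half of $\mathcal W$. By Definition 2.1, the sample has a consistent explanation in $\mathcal H$. •

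Simon's algorithm always submits $H_{\mathcal W}$ for the current version space $\mathcal W$. It wins within
$$r_*(d):=\min\{r:(1-\tfrac1{2d})^r\le\tfrac12\}\le\lceil d\ln4\rceil$$
rounds. Hence $M(d,n,r)=1$ for $r\ge r_*(d)$.

**Tail Bounds** We use three inequalities from [7].

- The mean of $J$ independent $\{0,1\}$-variables deviates from its expectation by more than $\delta$ with probability at most $2e^{-2J\delta^2}$.
- For uniform $u\in\{-1,1\}^D$, nonzero $x\in\mathbb R^D$ and $\lambda>0$, we have $\Pr[|\langle x,u\rangle|>\lambda]\le2e^{-\lambda^2/(2\|x\|^2)}$.
- For $0<\alpha<p<1$, we have $\Pr[\mathrm{Bin}(w,p)\le\alpha w]\le2^{-w\,\mathrm{KL}(\alpha,p)}$, where
$$\mathrm{KL}(\alpha,p):=\alpha\log\frac\alpha p+(1-\alpha)\log\frac{1-\alpha}{1-p}\ \ge\ \frac{(p-\alpha)^2}{2p}.\tag{1}$$

We also use Gaussian concentration in the form given by Maurey [9]. For a standard Gaussian vector $z$, a closed set $A$ of positive measure and $R>0$,
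$$\Pr[\mathrm{dist}(z,A)>R]\le \frac{e^{-R^2/4}}{\Pr[z\in A]}.\tag{2}$$

## 3 A Parallel Halving Algorithm

The algorithm applies the voting rule to many small random committees of concepts. A small committee has a better chance of lying inside the part of the version space that the adversary wants to keep. A large committee votes more reliably. The square root comes from balancing these two effects.

**Theorem 3.1** *Let $(\mathcal C,\mathcal H)$ be a $(d,n)$-pair, let $\emptyset\ne\mathcal V\subseteq\mathcal C$, and let $b>0$ be real. There is a set $Q\subseteq\mathcal H$ with*
$$\log|Q|\le\sqrt{8dbn}+O(db+\log(dn))$$
*that contains a consistent explanation of every sample $S$ with $|\mathcal V[S]|>2^{-b}|\mathcal V|$.*

**Proof** If $b\le1/(2d)$, then $2^{-b}\ge1-1/(2d)$, and $Q=\{H_{\mathcal V}\}$ works. Assume $2db>1$, and set
$$t:=\left\lceil\sqrt{\frac{n+1}{2db}}\right\rceil,\qquad w:=2dt,\qquad\gamma:=\frac{2^{-(n+1)/t}}{2ed},\qquad\ell:=\left\lceil \frac b\gamma\right\rceil .$$
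Note that $w\le2dn$. If $|\mathcal V|\le2^bw^2$, then $Q=\mathcal V$ works. So assume $|\mathcal V|>2^bw^2$.

A *core* is a sample $S'$ with $|S'|\le\ell$ and $|\mathcal V[S']|>2^{-b}|\mathcal V|$. There are at most $(2^{n+1}+1)^\ell\le2^{(n+2)\ell}$ cores. A sample-point is *light* for $S'$ if it contradicts fewer than $\gamma|\mathcal V[S']|$ concepts of $\mathcal V[S']$. Since $\gamma<1/2$, a core has at most $2^n$ light points.

First, we show that every $S$ with $|\mathcal V[S]|>2^{-b}|\mathcal V|$ consists of light points of some core. Start with $S'=\emptyset$. As long as some point of $S$ is not light for $S'$, add it to $S'$. After $j$ additions,
$$2^{-b}|\mathcal V|<|\mathcal V[S]|\le|\mathcal V[S']|\le(1-\gamma)^j|\mathcal V|\le2^{-\gamma j}|\mathcal V|.$$
Hence $j<b/\gamma$, and the process ends with a core as required. It therefore suffices that $Q$ contain, for each core, a hypothesis agreeing with all its light points.

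Second, fix a core $S'$ and put $\mathcal V':=\mathcal V[S']$. Let $\mathcal W$ be a uniformly random $w$-element subset of $\mathcal V$. Since $|\mathcal V'|>w^2$,
$$\Pr[\mathcal W\subseteq\mathcal V']\ge\left(\frac{|\mathcal V'|}{|\mathcal V|}\right)^w\prod_{i=0}^{w-1}\left(1-\frac i{|\mathcal V'|}\right)\ge2^{-bw-1}.$$
Conditioned on this event, $\mathcal W$ is a uniform $w$-element subset of $\mathcal V'$. A given light point then contradicts at least $t$ members of $\mathcal W$ with probability at most
$$\binom wt\gamma^t\le(2ed\gamma)^t=2^{-n-1}.$$
Now $t=|\mathcal W|/(2d)$. By a union bound and Lemma 2.2, $H_{\mathcal W}$ agrees with all light points of $S'$ with unconditional probability at least $2^{-bw-2}$.

Finally, draw $m:=\lceil2^{bw+2}(n+2)\ell\rceil$ committees independently, and let $Q$ consist of their hypotheses. The probability that $Q$ fails for some core is at most $2^{(n+2)\ell}e^{-(n+2)\ell}<1$. So a suitable $Q$ exists. Its size satisfies
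$$\log m\le2dbt+\frac{n+1}t+O(b+\log(dn))\le\sqrt{8db(n+1)}+O(db+\log(dn)).$$
Since $2db>1$, replacing $n+1$ by $n$ changes the square root by $O(db)$. •

Suppose the learner submits this set $Q$. If some answer is "YES", a single concept remains. Otherwise the counterexamples, with their labels, form a sample without a consistent explanation in $Q$. Then at most $2^{-b}|\mathcal V|$ concepts remain. Playing $r$ rounds with $b=1/r$ gives the following bound.

**Corollary 3.2** $\log M(d,n,r)\le\sqrt{8dn/r}+O(d/r+\log(dn))$.

## 4 Tight Bounds on the Parallel Halving Complexity

**Theorem 4.1** *If $2r\le d\le n$, then*
$$\log M(d,n,r)=\Theta\big(\sqrt{dn/r}\big).$$
*If moreover $r=o(d)$ and $d=o(n)$, then*
$$\log M(d,n,r)=(1+o(1))\sqrt{8dn/r}.$$

The upper bounds follow from Corollary 3.2. For the lower bounds, we build a pair in which every hypothesis faces the same dilemma as a committee. Assume that $n$ is large, and set
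$$L:=\sqrt{8dn/r},\quad a:=\lfloor\min\{L,n/4\}\rfloor,\quad n':=n-\lceil\log n\rceil-1,\quad p:=1-2^{-(1-1/n)/r}.$$
Then $L\ge4\sqrt n$, $a=\Omega(L)$ and $p=\Theta(1/r)$. We refer to the case $r=o(d)$, $d=o(n)$ as the *sharp range*. In this range, $a=\lfloor L\rfloor$.

**The Instances** Let $U:=\{0,1\}^a$, and write $\mu(T):=|T|/|U|$ for $T\subseteq U$. The domain $X$ consists of subsets of $U$ of two kinds.

The *cuts* are a list $T_1,\dots,T_J$ of $J:=2^{3a+1}$ subsets such that, for every $W\subseteq U$ and every integer $0\le i\le|U|$,
$$\left|\frac{|\{j:|T_j\cap W|\le i\}|}J-\Pr[\mathrm{Bin}(|W|,p)\le i]\right|\le2^{-a}.\tag{3}$$
To see that such a list exists, put each $u\in U$ into each $T_j$ independently with probability $p$. Then (3) fails for a fixed $(W,i)$ with probability at most $2e^{-4|U|}$, and there are only $2^{|U|}(|U|+1)$ choices of $(W,i)$.

For an integer $t\ge1$, let $a_t:=\min\{a,\lfloor n'/t\rfloor\}$. A *$t$-cell* is specified by $t$ strings of length $a_t$, not necessarily distinct. It consists of all $u\in U$ that have one of them as a prefix. The following properties are immediate.

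- Any $t$ or fewer elements of $U$ lie in a common $t$-cell.
- The 1-cells are the singletons. For $t>n'$, the only $t$-cell is $U$.
- There are at most $2^{n'}$ $t$-cells, and each has measure at most $n2^{-a_t}$.

Thus $|X|\le J+n'2^{n'}+1\le2^n$.

**The Concepts and Hypotheses** For $u\in U$, define $C_u(T)=1$ if and only if $u\in T$. These concepts are distinct, because the singletons are instances. Let $\mathcal C:=\{C_u:u\in U\}$. We identify $C_u$ with $u$.

A function $H:X\to\{0,1\}$ belongs to $\mathcal H$ if it has a *witness*. This is a nonempty set $W_0\subseteq U$ such that any $d$ or fewer instances $T$ with $H(T)=0$ together cover less than half of $W_0$.

**Lemma 4.2** *$(\mathcal C,\mathcal H)$ is a $(d,n)$-pair.*

**Proof** The set $\{u\}$ is a witness for $C_u$, so $\mathcal C\subseteq\mathcal H$. Let $W_0\ne\emptyset$, and let $S$ be a sample all of whose subsamples of size at most $d$ are consistent with more than half of $W_0$. Extend $S$ to a function $H$ by assigning the value 1 to all remaining instances. Every $T$ with $H(T)=0$ comes from a point $(T,0)\in S$, and this point contradicts exactly the elements of $T$. Hence $W_0$ is a witness for $H$, and $S$ has a consistent explanation in $\mathcal H$. •

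For $H\in\mathcal H$, define
$$\sigma(H):=\frac{|\{j:H(T_j)=0\}|}{J},\qquad\theta(H):=\min\{\mu(T):T\in X,\ H(T)=1\}.$$
The minimum exists because $H(U)=1$. Here $\sigma(H)$ is the probability that a random cut, labeled 0, fails to refute $H$. The number $\theta(H)$ is the price of refuting $H$ individually. The key fact is that their product is always small.

**Lemma 4.3** *Let $\varepsilon:=2^{-a}+\max_{H\in\mathcal H}\sigma(H)\theta(H)$. Then $\log(1/\varepsilon)=\Omega(L)$. In the sharp range, $\log(1/\varepsilon)\ge(1-o(1))L$.*

**Proof** Set
$$s:=\lceil\sqrt{dr}\,\rceil\le d,\qquad g:=d-s+1,\qquad\alpha:=1-2^{-1/s},\qquad\beta:=\mathrm{KL}(\alpha,p).$$
We begin by estimating these parameters. Clearly $g\ge(1-2^{-1/2})d$. Since $s\ge\sqrt2\,r$,
$$p-\alpha\ge\frac{\ln2}2\left(\frac{1-1/n}r-\frac1s\right)=\Omega(1/r),$$
so $\beta=\Omega(1/r)$ by (1). In the sharp range, $r=o(s)$ and $s=o(d)$. Then $g=(1-o(1))d$ and $\alpha/p\to0$, which gives
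$$\beta=p\cdot\frac\alpha p\log\frac\alpha p+(1-\alpha)\left(\frac{1-1/n}r-\frac1s\right)=\frac{1-o(1)}r .$$

Now let $H$ have witness $W_0$. Start with $W=W_0$. As long as some cut $T$ with $H(T)=0$ contains at least $\alpha|W|$ elements of $W$, replace $W$ by $W\setminus T$. After $s$ steps, at least half of $W_0$ would be covered, which is impossible. So the process stops after at most $s-1$ steps, with a set $W$ of size $w>|W_0|/2$.

Every cut on which $H$ vanishes now meets $W$ in fewer than $\alpha w$ elements. By (3),
$$\sigma(H)\le2^{-\beta w}+2^{-a}.\tag{4}$$

Next, let $t:=\lceil w/(2g)\rceil$. Since $gt\ge w/2$, some $g$ many $t$-cells cover at least half of $W$. Together with the cuts used above, they form at most $d$ instances that leave at most $w/2\le|W_0|/2$ elements of $W_0$ uncovered. Hence $H$ takes the value 1 on one of these cells, and
$$\theta(H)\le n2^{-a_t}.\tag{5}$$

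We have $w\ge2g(t-1)$ and $\theta(H)\le1$. Therefore (4) and (5) give
$$\sigma(H)\theta(H)\le2^{-a}+n2^{-\min\{a,\ \phi(t)-1\}},\qquad\text{where }\ \phi(t):=2\beta g(t-1)+\frac{n'}t .$$
It remains to bound $\phi$ from below; the factor $n$ is negligible because $\log n=o(L)$. We have $\phi(1)=n'=\Omega(L)$. For $t\ge2$,
$$\phi(t)\ge\beta gt+n'/t\ge2\sqrt{\beta gn'}=\Omega(L).$$
This proves the first claim. In the sharp range, $\beta g=(1-o(1))d/r=o(L)$. So for all $t\geq 1$,
$$\phi(t)\ge\sqrt{8\beta gn'}-2\beta g=(1-o(1))L .$$
This proves the second claim. •

**Proof of Theorem 4.1** We describe an adversary for the initial version space $U$. Let $V\subseteq U$ be the current version space, and let $Q$ consist of at most $m$ hypotheses, where $m\ge1$. The adversary chooses an index $j$ that minimizes
$$\mu(V\cap T_j)+\sum_{H\in Q:\ H(T_j)=0}\theta(H).\tag{6}$$
A hypothesis with $H(T_j)=1$ receives the counterexample $T_j$. Every other $H\in Q$ receives an instance attaining the minimum $\theta(H)$. All counterexamples carry the label 0. The measure of the eliminated concepts is thus at most (6).

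Apply (3) with $|W|=1$ and $i=0$. It shows that every $u$ lies in at most a fraction $p+2^{-a}$ of the cuts. So the average of (6) over $j$, and hence its minimum, is at most $p\mu(V)+m\varepsilon$. By induction, the version space $V_i$ after $i$ rounds satisfies
$$\mu(V_i)\ge(1-p)^i-im\varepsilon.\tag{7}$$
The answers are legal as long as this bound is positive.

Now $(1-p)^r=2^{-1+1/n}\ge\frac12+\frac1{3n}$. A learner that wins in $r$ rounds therefore needs $m\ge1/(3nr\varepsilon)$. Since $\log(3nr)=o(L)$, both lower bounds follow from Lemma 4.3. •

Simon proved that the sequential halving complexity lies between $\mathrm{SHdim}_*$ and $\lceil\ln4\cdot\mathrm{SHdim}_*\rceil$ [11, Corollary 4.5]. Applying Theorem 4.1 with $r=1$, once for $d=h$ and once for $d=\lfloor h/\ln4\rfloor$, we obtain the price of giving up adaptivity altogether.

**Corollary 4.4** *Let $3\le h\le n$. Among all pairs with $|X|\le2^n$ in which every version space can be halved by $h$ sequential equivalence queries, the largest value of $\mathrm{PHC}_1$ is $2^{\Theta(\sqrt{hn})}$.*

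## 5 Bounds for Proper Learning

The hypothesis class of Section 4 was made for the purpose. We now turn to a natural class that serves as its own hypothesis class. It also locates the exact number of rounds at which halving becomes expensive.

Let $Y$ and $K$ be finite sets with $|K|=k$ even, and let $X=Y\times K$. Let $\mathcal F_k$ be the class of the graphs of all functions $f:Y\to K$.

**Lemma 5.1** $\mathrm{SHdim}_*(\mathcal F_k,\mathcal F_k)\le k/2$.

**Proof** Suppose a sample has no consistent explanation. Then, for some $y$, it either labels two elements of $\{y\}\times K$ with 1 or labels all of them with 0. Let $\mathcal V$ be a version space. In the first case, one of the two points is consistent with at most half of $\mathcal V$. In the second case, the points corresponding to the $k/2$ most frequent values of $f(y)$ in $\mathcal V$ contradict at least half of $\mathcal V$. •

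**Theorem 5.2** *In each of the following cases, and for all large $n$, the set $Y$ can be chosen so that $(\mathcal F_k,\mathcal F_k)$ is a $(d,n)$-pair and the stated bound holds.*

1. *Let $d\ge2$ and $r<r_*(d)$ be fixed, and let $k=2d$. Then*
$$\log\mathrm{PHC}_r(\mathcal F_k,\mathcal F_k)=\Omega\big(\sqrt{n/\log n}\big),$$
*with a constant depending on $d$.*
2. *Let $16r\le d\le n$, and let $k$ be the power of two with $d<k\le2d$. Then*
$$\log\mathrm{PHC}_r(\mathcal F_k,\mathcal F_k)=\Omega\big(\sqrt{dn/r}\,/\log^5n\big).$$

Both parts rest on one construction. Write $k=v^\kappa$ with $v\ge2$, and let $K:=\{1,\dots,v\}^\kappa$. Let $D\ge\max\{3,v\kappa\}$ be an integer and $N:=v\kappa D$. We regard $z\in\mathbb R^N$ as an array of vectors $z_{ij}\in\mathbb R^D$, with $1\le i\le\kappa$ and $1\le j\le v$. Let $Y$ consist of the points of $[-D,D]^N$ whose coordinates are multiples of $1/D$. Then
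$$\log|X|=\log k+v\kappa D\log(2D^2+1).\tag{8}$$

For $u\in\{-1,1\}^D$, define $f_u(y):=(j_1,\dots,j_\kappa)$, where $j_i$ is the least $j$ that maximizes $\langle y_{ij},u\rangle$. These functions are distinct. Indeed, if $y_{11}=-y_{12}$ is the $l$-th unit vector and all other $y_{ij}$ vanish, then $f_u(y)$ determines $u_l$. The initial version space consists of all $f_u$. We identify it with $\{-1,1\}^D$ and denote the uniform measure on it by $\mu$.

**Lemma 5.3** *Let $R\ge1$ and $\tau>0$, and let $q,m\ge1$ be integers. Put*
$$\xi:=m\big(2ke^{-R^2/4}\big)^q,\qquad\zeta:=2v\kappa m\,e^{-\tau^2D/(8R^2)},$$
*and assume $\xi<1$. For every $V\subseteq\{-1,1\}^D$ and every $Q\subseteq\mathcal F_k$ with $|Q|\le m$, there are counterexamples to all hypotheses in $Q$ that eliminate from $V$ a set of measure at most*
$$\frac{q\,(1/v+\tau)^\kappa}{1-\xi}\,\mu(V)+\zeta .$$

**Proof** For $\mathbf j=(j_1,\dots,j_\kappa)\in K$, let $\pi_{\mathbf j}$ be the isometry of $\mathbb R^N$ that exchanges $z_{i1}$ and $z_{ij_i}$ for every $i$. For a hypothesis $f$, put
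$$B_f:=\{\pi_{f(y)}(y):y\in Y\}.$$
Let $z$ be a standard Gaussian vector in $\mathbb R^N$.

First, we show that $z$ is likely to be close to $B_f$. Since $N\le D^2$, the vector $z$ lies in $[-D,D]^N$ with probability at least $1-2D^2e^{-D^2/2}\ge1/2$. Every point of this box is within distance $\sqrt N/D\le1$ of $Y$. So the box is covered by the $k$ images, under the maps $\pi_{\mathbf j}$, of the closed 1-neighborhood of $B_f$. This neighborhood therefore has Gaussian measure at least $1/(2k)$. By (2) and $R+1\le 2R$,
$$\Pr[\mathrm{dist}(z,B_f)>2R]\le2ke^{-R^2/4}.\tag{9}$$

Second, define the cut
$$T(z):=\{u:\langle z_{i1},u\rangle\ge\langle z_{ij},u\rangle-2\tau\sqrt D\text{ for all }i,j\}.$$
For fixed $u$, the variables $\langle z_{ij},u\rangle/\sqrt D$ are independent standard normals. The first of $v$ such variables is the largest with probability $1/v$. Its density is less than $1/2$, so it falls short of the largest by a positive amount of at most $2\tau$ with probability at most $\tau$. Hence
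$$\Pr[u\in T(z)]\le(1/v+\tau)^\kappa.\tag{10}$$

Now draw $q$ independent copies $z^1,\dots,z^q$ of $z$. By (9), with probability at least $1-\xi$, each $B_f$ with $f\in Q$ is within distance $2R$ of some $z^l$. By (10), there is an outcome with this property for which
$$\mu\Big(V\cap\bigcup_lT(z^l)\Big)\le\frac{q\,(1/v+\tau)^\kappa}{1-\xi}\,\mu(V).$$
Fix such an outcome. For $f\in Q$, choose $y\in Y$ and $l$ such that $y':=\pi_{f(y)}(y)$ satisfies $\|y'-z^l\|\le2R$. Return the counterexample $(y,f(y))$.

This counterexample eliminates $u$ only if $f_u(y)=f(y)$, in which case $\langle y'_{i1},u\rangle\ge\langle y'_{ij},u\rangle$ for all $i,j$. If such a $u$ lies outside $T(z^l)$, then
$$|\langle y'_{ij}-z^l_{ij},u\rangle|>\tau\sqrt D$$
for some $i,j$. For fixed $f,i,j$, the set of these $u$ has measure at most $2e^{-\tau^2D/(8R^2)}$. Summing over $f,i,j$ gives $\zeta$. •

**Proof of Theorem 5.2** In both parts, let $D$ be the largest integer for which (8) is at most $n$. By Lemma 5.1, we then have a $(d,n)$-pair. The adversary applies Lemma 5.3 in every round.

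**Proof of Part 1** Take $v=k$ and $\kappa=q=1$, so that $D=\Theta(n/\log n)$. Since $r<r_*(d)$, we can fix $0<\tau<1/4$ with $(1-1/k-2\tau)^r>1/2$. Let $R:=D^{1/4}$, and suppose $m\le e^{\tau^2\sqrt D/16}$. Then $\xi\to0$ and $\zeta\to0$. For large $n$, each round eliminates measure at most $(1/k+2\tau)\mu(V)+\zeta$. The measure remaining after $r$ rounds is at least
$$(1-1/k-2\tau)^r-r\zeta>1/2.$$

**Proof of Part 2** Take $v=2$ and $\kappa=\log k=O(\log n)$, so that $D=\Omega(n/\log^2n)$. Set
$$\tau:=\frac1{4\kappa},\qquad q:=\left\lfloor\frac k{16r}\right\rfloor,\qquad R^2:=8\ln(2k)\sqrt{n/q}.$$
Then $1\le q\le n$, $q=\Theta(d/r)$ and $(1/2+\tau)^\kappa\le\sqrt e/k\le2/k$. Since $2k\le e^{R^2/8}$, we have $\xi\le me^{-\sqrt{nq}}$. Moreover,
$$\frac{\tau^2D}{8R^2}=\Omega\left(\frac{\sqrt{nq}}{\log^5n}\right).$$
Suppose $\log m\le c\sqrt{nq}/\log^5n$ for a sufficiently small constant $c>0$. For large $n$, we get $\xi\le1/2$ and $\zeta<1/(4r)$. Each round then eliminates measure less than $4q/k+1/(4r)\le1/(2r)$. So $r$ rounds do not halve the version space. •

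Combining Part 1 with Corollary 3.2 and the sequential algorithm, we obtain an exact threshold.

**Corollary 5.4** *Let $d$ and $r$ be fixed. If $(1-\frac1{2d})^r\le\frac12$, then $M(d,n,r)=1$. Otherwise $M(d,n,r)=2^{n^{1/2+o(1)}}$. The same holds when the maximum is restricted to pairs with $\mathcal H=\mathcal C$.*

## 6 An Application to Exact Learning

Exact learning requires the version space $\mathcal C$ to be contracted to a single concept. The sequential algorithm does this in $O(d\log|\mathcal C|)$ rounds. The preceding results determine how much parallel queries improve this guarantee.

**Theorem 6.1** *Let $d\le n$ and $2\le m\le2^n$. Every $(d,n)$-pair can be learned in*
$$O\left(1+d\log|\mathcal C|\cdot\min\left\{1,\frac n{\log^2m}\right\}\right)$$
*rounds of $m$ equivalence queries. If $d=o(n)$ and $\omega(\sqrt n)\le\log m\le\frac12\sqrt{dn}$, then some $(d,n)$-pair with $\log|\mathcal C|=\Theta(\log m)$ requires this many rounds, up to a constant factor.*

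**Proof** Let $c$ be a sufficiently large constant. If $\log m\le c\sqrt n$, use the sequential algorithm. Otherwise apply Theorem 3.1 in every round with $b:=\log^2m/(c\,dn)$. Then
$$\sqrt{8dbn}=\sqrt{8/c}\,\log m,\qquad db\le\frac{\log m}c,\qquad \log(dn)=O\left(\frac{\log m}c\right).$$
Thus $|Q|\le m$, and $\lceil\log|\mathcal C|/b\rceil$ rounds suffice.

For the lower bound, take the pair of Section 4 with $r:=\lfloor dn/(4\log^2m)\rfloor$. It lies in the sharp range, with $5\log m\le L\le8\log m$ and $\log|\mathcal C|=\lfloor L\rfloor$. Let $i:=\lfloor rL/2\rfloor$. By (7) and Lemma 4.3,
$$\mu(V_i)\ge2^{-L/2}-2^{-(4/5-o(1))L}>1/|\mathcal C|.$$
So at least two concepts remain after $i=\Omega(dn\log|\mathcal C|/\log^2m)$ rounds. •

Two questions remain open.

- Are the logarithmic factors in Theorem 5.2 necessary? In particular, can a class with $\mathcal H=\mathcal C$ attain the constant $\sqrt8$?
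- Our bounds are tight in the worst case over all $(d,n)$-pairs. Is there a simple combinatorial parameter that determines $\mathrm{PHC}_r(\mathcal C,\mathcal H)$ for each individual pair, as the strong halving dimension does for sequential queries?
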